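\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{BE}{Berry--Esseen theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\dD}{d^{\mathcal{D}}}
\newcommand{\Ev}{\mathcal{E}}

\title{A Short Proof of Bootstrap Validity\\ in Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to attach a confidence interval to the value of a policy is to evaluate the policy in the empirical model and bootstrap the result. The main theorem of Kostrikov and Nachum (2020) states that, with bounded rewards and sufficient data coverage, such intervals have coverage error $O(n^{-1/2})$. We give a short proof of this theorem, rate included, whose only non-elementary input is the Berry--Esseen theorem for sums of i.i.d.\ real variables. The main step controls the nonlinearity of the estimator by cutting the sample in two and conditioning on each half in turn. The resulting bound is uniform in the confidence level and allows finitely many resamples. We also show that a non-degeneracy condition used in the original proof must be added to the statement, and that the rate is sharp.
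\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks for the value of a policy given only experience that was collected in some other way. The \emph{direct method} (DM) builds a model from the observed frequencies and reports the value of the policy in that model. Efron's bootstrap~\cite{efron} turns this estimate into a confidence interval by recomputing it on resampled datasets.

The main theorem of Kostrikov and Nachum~\cite[Theorem~1]{kn} says that the resulting one-sided and two-sided intervals have coverage error $O(n^{-1/2})$. Their proof differentiates the value with respect to the rewards, the initial distribution and the transitions, establishes Hadamard differentiability near the data distribution, and then appeals to general bootstrap theory. All of the probabilistic work lies in that last appeal. Moreover, differentiability by itself gives consistency but no rate. The usual routes to a rate pass through multivariate normal approximation, Edgeworth expansions or Stein's method~\cite{bhattacharya,hall92,chenshao,pinelis}. The obvious elementary route, which bounds the Taylor remainder with high probability, loses a factor of $\log n$~\cite{pinelis}.

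In this paper we obtain the exact rate without these tools. DM is a rational function of a sample mean, so its error is a linear term plus a remainder of quadratic size. The remainder can be bounded in terms of whichever half of the sample deviates more from the mean. Once a half is fixed, its bound is a constant, and the other half still spreads the linear term out. This gives a normal approximation with error $O(n^{-1/2})$ in a few lines. We use it once for the dataset and once for a resample, and the theorem follows.

\section{Background}

We work in the setting of~\cite{kn}. A Markov decision process (MDP) has countable state and action spaces, reward distributions $\mathcal{R}(s,a)$, transition distributions $\mathcal{T}(s,a)$, an initial distribution $\mu_0$ and a discount $\gamma\in[0,1)$. For trajectories of a target policy $\pi$, put
\[
\rho:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\E[r_t],\qquad
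d^\pi(s,a):=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr[s_t=s,\,a_t=a].
\]
Let $V^\pi(s)$ and $Q^\pi(s,a)$ be the expected values of $\sum_t\gamma^tr_t$ when starting from $s$ and from $(s,a)$.

The dataset $\Dn$ consists of $n$ independent tuples $x=(s_0,s,a,r,s')$, where $s_0\sim\mu_0$, $(s,a)\sim\dD$, $r\sim\mathcal{R}(s,a)$ and $s'\sim\mathcal{T}(s,a)$. We also write $\dD$ for the law of the whole tuple. Any law $\nu$ on tuples defines a model, with initial distribution $\nu(s_0)$, rewards $\nu(r|s,a)$ and transitions $\nu(s'|s,a)$; fixed priors are used where $\nu(s,a)=0$. Let $F(\nu)$ be the value of $\pi$ in this model, normalized like $\rho$. The DM estimate is $F$ at the empirical distribution of $\Dn$, and Algorithm~\ref{alg} is the procedure under study.

\begin{algorithm}[h]
\caption{The bootstrap interval of~\cite{kn}, with confidence $1-\alpha$ and $b$ resamples.}
\label{alg}
\begin{enumerate}
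\item Let $\hat y$ be the DM estimate from $\Dn$.
\item Draw $b$ independent resamples of size $n$ from $\Dn$, with replacement. Let $\hat y_1,\dots,\hat y_b$ be their DM estimates.
\item For $\beta\in(0,1)$, let $z_\beta$ be the $\lceil b\beta\rceil$-th smallest of the differences $\hat y_k-\hat y$.
\item Output $C:=[\hat y-z_{1-\alpha/2},\ \hat y-z_{\alpha/2}]$.
\end{enumerate}
\end{algorithm}

We allow $b=\infty$, in which case $z_\beta$ is the exact $\beta$-quantile of $\hat y_1-\hat y$ given $\Dn$. The quantile function of a distribution function $G$ is $G^{-1}(p):=\inf\{t:G(t)\ge p\}$. The first two assumptions below are those of~\cite{kn}.

\begin{assumption}[Bounded rewards]\label{a:bounded}
Every reward satisfies $|r|\le R_{\max}<\infty$.
\end{assumption}

\begin{assumption}[Sufficient data coverage]\label{a:cover}
For some $\epsilon>0$, we have $\dD(s,a)>\epsilon$ on the set $\X:=\{(s,a):d^\pi(s,a)>0\}$.
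\end{assumption}

In particular $\X$ is finite, with $|\X|<1/\epsilon$. Put $w:=d^\pi/\dD$ on $\X$ and $w:=0$ elsewhere. Let $\delta:=r+\gamma V^\pi(s')-Q^\pi(s,a)$ be the temporal difference error of a tuple.

\begin{assumption}[Non-degeneracy]\label{a:var}
$\sigma^2:=(1-\gamma)^2\Var[V^\pi(s_0)]+\E[w(s,a)^2\delta^2]>0$.
\end{assumption}

This says that the influence function of DM has positive variance. The proof in~\cite{kn} uses the same condition and treats it as automatic. It fails, for example, when all rewards are equal, and Theorem~\ref{t:degenerate} shows that whenever it fails the conclusion of the theorem fails too.

\section{Simplifying the Analysis of Efron's Bootstrap}

We state the theorem of Kostrikov and Nachum in a form that displays the role of $b$.

\begin{theorem}[Coverage of the bootstrapped direct method]\label{t:main}
Under Assumptions~\ref{a:bounded}--\ref{a:var} there is a constant $c$, depending only on the MDP, $\pi$ and $\dD$, such that for all $n\ge1$, $1\le b\le\infty$ and $\alpha\in(0,1)$,
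\[
\bigl|\Pr[\rho\in C]-(1-\alpha)\bigr|\le\frac{c}{\sqrt n}+\frac{2}{b+1}.
\]
The same bound holds for the one-sided intervals $[\hat y-z_{1-\alpha},\infty)$ and $(-\infty,\hat y-z_\alpha]$. In particular, all three have coverage $1-\alpha+O(n^{-1/2})$ when $b=\infty$ or $b\ge\sqrt n$.
\end{theorem}

\begin{proof}
(Sketch; the complete proof is in Appendices~\ref{s:rational}--\ref{s:main}.)
Solving the Bellman equation on $\X$ expresses DM as a rational function of the mean of bounded random vectors (Lemma~\ref{l:rational}). By the halving argument, a smooth function of such a mean is normal up to $O(n^{-1/2})$ (Lemma~\ref{l:halves}). Let $\hat\sigma$ be the plug-in estimate of $\sigma$. The lemma applies to $\sqrt n(\hat y-\rho)/\hat\sigma$ and, given the data, to $\sqrt n(\hat y_k-\hat y)/\hat\sigma$. Both are therefore close to standard normal. Comparing the first with the quantiles of the second gives the coverage, because the common factor $\sqrt n/\hat\sigma$ cancels.
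\end{proof}

The statement in~\cite{kn} writes the error as $O_p(n^{-1/2})$, which for a sequence of probabilities means $O(n^{-1/2})$. It leaves $b$ unspecified. It must be read with $b$ large, since for $b=1$ the interval is a single point. The next two subsections deal with the remaining points at which that statement differs from ours.

\subsection{Degenerate Problems}

When $\sigma=0$, DM is exact as soon as every pair in $\X$ has been observed, and the interval collapses onto the true value.

\begin{theorem}[Necessity of Assumption~\ref{a:var}]\label{t:degenerate}
Suppose Assumptions~\ref{a:bounded} and~\ref{a:cover} hold and $\sigma=0$. For every $b$ and every $\beta\in(0,1/2]$, with probability at least $1-e^{-n\epsilon/2}/(\beta\epsilon)$ we have $\hat y=\rho$ and $z_\beta=z_{1-\beta}=0$. Hence all three intervals have coverage tending to $1$.
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{s:degenerate}.
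\end{proof}

Theorems~\ref{t:main} and~\ref{t:degenerate} together treat every instance allowed in~\cite{kn}. Under Assumptions~\ref{a:bounded} and~\ref{a:cover} alone, with $b\ge\sqrt n$, the coverage is at least $1-\alpha-O(n^{-1/2})$. It equals $1-\alpha+O(n^{-1/2})$ if and only if $\sigma>0$.

\subsection{Refined Intervals}

The statement in~\cite{kn} closes by suggesting, with a reference to~\cite{diciccio} and without proof, that the BCa or ABC methods may give better rates. We do not claim such an improvement, because the assumptions do not imply one. The obstruction is the familiar discreteness of binomial data~\cite{singh,brown}.

\begin{theorem}[Sharpness of the rate]\label{t:sharp}
Consider the MDP with one state, one action and Bernoulli$(1/2)$ rewards, which satisfies Assumptions~\ref{a:bounded}--\ref{a:var}. Let $J\subset(0,1)$ be an interval. For $\beta\in J$, let $C_n(\beta)$ be confidence sets that are determined by the empirical distribution and, for all large $n$, grow with $\beta$. Then for almost every $\beta\in J$, the error $\Pr[\rho\in C_n(\beta)]-\beta$ is not $o(n^{-1/2})$. The same conclusion holds for ABC intervals and for BCa intervals with $b=\infty$.
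\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{s:sharp}.
\end{proof}

\section{Related Work}

Bootstrapping a learned model for OPE was proposed in~\cite{hanna}, and the theorem proved here is due to~\cite{kn}. Later work treats other sampling schemes. Hao et al.~\cite{hao} resample episodes for linear fitted $Q$-evaluation, using the Mallows metric and the delta method. Su et al.~\cite{su} and Wang et al.~\cite{wang} regenerate data from the estimated model. The coverage statements in these three papers are limits without a rate. They allow dependence within trajectories, which we, like~\cite{kn}, do not. Rates are known for a multiplier bootstrap of temporal difference learning~\cite{samsonov}, which is a different procedure.

For the rate, the closest earlier work concerns Berry--Esseen bounds for smooth functions of means. The statement of our Lemma~\ref{l:halves} is not new. Bounds of this type go back to Bhattacharya~\cite{bhattacharya}, and Pinelis and Molzon~\cite{pinelis} prove far more general ones, building on the Stein-type concentration inequality of Chen and Shao~\cite{chenshao}. Applying those results to DM is the shortest complete route to Theorem~\ref{t:main} that we know of in the literature. We share their first step, which reduces the problem to the probability that the linear term lies in a window of random width. Our contribution is to bound that probability by halving the sample, in place of Stein's method and leave-one-out estimates. We have not seen this argument elsewhere, although setting aside part of a sample to gain independence is an old device, used for instance for $U$-statistics~\cite{callaert}.

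The other ingredients are standard. The formula in Lemma~\ref{l:rational} is the least-squares temporal difference form of the model-based estimate~\cite{bradtke,boyan}, and it places DM in the smooth function model of~\cite{hall92}. Applying the Berry--Esseen theorem conditionally to a resample goes back to Singh~\cite{singh}. Transforming a statistic to a nearly uniform variable is the idea behind Beran's prepivoting~\cite{beran}, and the treatment of finite $b$ through ranks follows Hall~\cite{hall86}.

\section{Conclusion}

The $O(n^{-1/2})$ coverage guarantee for the bootstrapped direct method follows from one matrix identity, Taylor's theorem and the scalar Berry--Esseen theorem. The MDP enters only through the fact that DM is a smooth function of a bounded mean. The same proof therefore applies to other estimators of that form with non-degenerate linear part, such as DM over a finite horizon.

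\section*{Broader Impact}

This paper concerns the justification of an existing method. The constant $c$ can be large when data coverage is thin or $\sigma$ is small, and the tuples are assumed independent. The theorem should not be taken as a safety guarantee for small or dependent datasets.

\appendix
\section{Proofs}

We write $\Phi$ for the standard normal distribution function and $|\cdot|$ for the Euclidean norm. We quote one result~\cite[Section~XVI.5]{feller}.

\begin{BE}
If $\xi_1,\dots,\xi_k$ are i.i.d.\ real random variables with mean $0$ and variance $1$, then
\[
\sup_t\Bigl|\Pr\bigl[k^{-1/2}(\xi_1+\dots+\xi_k)\le t\bigr]-\Phi(t)\Bigr|\le 3\,\E|\xi_1|^3/\sqrt k .
\]
\end{BE}

\subsection{The Direct Method as a Rational Function}\label{s:rational}

Let $e_{s,a}\in\R^{\X}$ be the indicator vector of $(s,a)$, which is zero if $(s,a)\notin\X$. Let $\pi_s:=\sum_a\pi(a|s)\,e_{s,a}$. Define
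\[
\phi(x):=\bigl((1-\gamma)\pi_{s_0},\ \ e_{s,a}(e_{s,a}-\gamma\pi_{s'})^\top,\ \ r\,e_{s,a}\bigr),
\qquad
g(u,A,f):=u^\top A^{-1}f .
\]
We regard $\phi(x)$ as a single vector. It is bounded and finite-dimensional by Assumptions~\ref{a:bounded} and~\ref{a:cover}. The function $g$ is rational, hence smooth, on the open set where $A$ is invertible.

\begin{lemma}\label{l:rational}
Let $\nu$ be $\dD$, or the empirical distribution of $\Dn$ or of a resample. Almost surely, $g$ is defined at $\E_\nu\phi$ if and only if $\nu(s,a)>0$ on all of $\X$, and in that case $F(\nu)=g(\E_\nu\phi)$. For $\nu=\dD$ we have $g(\E\phi)=\rho$ and $\Var[\nabla g(\E\phi)\cdot\phi]=\sigma^2$.
\end{lemma}

\begin{proof}
Write $\E_\nu\phi=(u,A,f)$. If $\nu$ misses a pair of $\X$, that row of $A$ is zero. Otherwise $A=D(I-\gamma P)$ and $f=D\bar r$. Here $D$ is diagonal with entries $\nu(s,a)>0$, the substochastic matrix $P$ has entries $\nu(s'|s,a)\pi(a'|s')$, and $\bar r$ lists the mean rewards of the model, all indexed by $\X$. So $A$ is invertible. Almost surely, every observed initial state and transition has positive true probability. Thus in the model $\pi$ starts in $\X$ and, if $\gamma>0$, never leaves it. Therefore
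\[
F(\nu)=\sum_{t\ge0}u^\top(\gamma P)^t\,\bar r=u^\top A^{-1}f .
\]

For $\nu=\dD$ the model agrees with the MDP on $\X$. So this value is $\rho$, and on $\X$ we have $A^{-1}f=Q^\pi$ and $u^\top A^{-1}=w^\top$. The derivative of $g$ in a direction $(\dot u,\dot A,\dot f)$ is then $\dot u^\top Q^\pi+w^\top(\dot f-\dot AQ^\pi)$. In the direction $\phi(x)$ this is $(1-\gamma)V^\pi(s_0)+w(s,a)\,\delta$. Its variance is $\sigma^2$, because $\delta$ has mean zero given $(s_0,s,a)$.
\end{proof}

\subsection{Normal Approximation by Halving}\label{s:halves}

\begin{lemma}\label{l:halves}
Let $Y_1,\dots,Y_n$ be i.i.d.\ random vectors with $|Y_j|\le K$, mean $m$ and average $\bar Y$. Let $h$ be smooth on the closed ball $B$ of radius $1/K$ about $m$, with gradient and Hessian of norm at most $K$ there. Suppose $h(m)=0$ and $\Var[\nabla h(m)\cdot Y_1]=1$. If a random variable $T$ equals $\sqrt n\,h(\bar Y)$ whenever $\bar Y\in B$, then
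\[
\sup_t\bigl|\Pr[T\le t]-\Phi(t)\bigr|=O(n^{-1/2}),
\]
with a constant that depends only on $K$.
\end{lemma}

\begin{proof}
We may assume $n\ge2$. Split the indices into two sets $I_1,I_2$, each of size at least $n/3$, and put
\[
S_i:=\frac1{\sqrt n}\sum_{j\in I_i}(Y_j-m),\qquad
W_i:=\nabla h(m)\cdot S_i,\qquad
W:=W_1+W_2,\qquad
\Delta_i:=\frac{2K|S_i|^2}{\sqrt n}.
\]
Since $\E|S_i|^2\le K^2$, we have $\E\Delta_i=O(n^{-1/2})$. When $\bar Y\in B$, Taylor's theorem gives
\[
|T-W|\le\frac{K|S_1+S_2|^2}{2\sqrt n}\le\max(\Delta_1,\Delta_2).
\]
If exactly one of $T\le t$ and $W\le t$ holds, then $|W-t|\le|T-W|$. Hence
\begin{equation}\label{e:split}
\bigl|\Pr[T\le t]-\Pr[W\le t]\bigr|\le\Pr[\bar Y\notin B]+\Pr\bigl[|W-t|\le\Delta_1\bigr]+\Pr\bigl[|W-t|\le\Delta_2\bigr].
\end{equation}
The first term on the right is at most $K^4/n$ by Chebyshev's inequality.

The variables $\nabla h(m)\cdot(Y_j-m)$ have mean $0$ and variance $1$ and are bounded by $2K^2$. The Berry--Esseen theorem therefore gives $\Pr[W\le t]=\Phi(t)+O(n^{-1/2})$. Applied to $I_2$ alone, it shows that $W_2$ lies in any fixed interval of length $\ell$ with probability at most $\ell+O(n^{-1/2})$, because a normal density of variance at least $1/3$ is bounded by $1$.

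Now condition on the $Y_j$ with $j\in I_1$. This fixes $W_1$ and $\Delta_1$ and does not change the law of $W_2$. The event $|W-t|\le\Delta_1$ then asks $W_2$ to lie in a fixed interval of length $2\Delta_1$. So
\[
\Pr\bigl[|W-t|\le\Delta_1\bigr]\le2\,\E\Delta_1+O(n^{-1/2})=O(n^{-1/2}).
\]
Exchanging $I_1$ and $I_2$ bounds the last term of~\eqref{e:split}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{s:main}

\paragraph{A common scale.}
Let $Y(x):=(\phi(x),\phi(x)\phi(x)^\top)$, with mean $m$ under $\dD$ and average $\hat m$ over $\Dn$. For a point $\theta=(\theta_1,\theta_2)$ of the same space, put
\[
g(\theta):=g(\theta_1),\qquad
v(\theta):=\nabla g(\theta_1)^\top(\theta_2-\theta_1\theta_1^\top)\,\nabla g(\theta_1).
\]
Then $v$ is rational, and wherever it is defined,
\begin{equation}\label{e:var}
v(\E_\nu Y)=\Var_\nu[\nabla g(\E_\nu Y)\cdot Y].
\end{equation}
By Lemma~\ref{l:rational}, $g(m)=\rho$ and $v(m)=\sigma^2>0$. Fix $\lambda>0$ such that $g$ is defined and $v>0$ on the closed ball of radius $2\lambda$ about $m$. By compactness, $g$, $v^{-1/2}$ and their first two derivatives are bounded on this ball.

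The event $\Ev:=\{|\hat m-m|\le\lambda\}$ has probability $1-O(1/n)$ by Chebyshev's inequality. Let $\hat\sigma:=\sqrt{v(\hat m)}$ on $\Ev$ and $\hat\sigma:=1$ otherwise, and set
\[
T:=\sqrt n\,(\hat y-\rho)/\hat\sigma,\qquad T_k:=\sqrt n\,(\hat y_k-\hat y)/\hat\sigma .
\]
Given $\Dn$, the $T_k$ are i.i.d. Let $G$ be their conditional distribution function.

\paragraph{Two normal approximations.}
We apply Lemma~\ref{l:halves} twice:
\begin{itemize}
\item to $T$, with the vectors $Y$ of the dataset, whose mean is $m$, and with $h(\theta)=(g(\theta)-g(m))/\sqrt{v(\theta)}$, so that $\nabla h(m)=\nabla g(m)/\sigma$;
\item to $T_1$, conditionally on a dataset in $\Ev$, with the vectors $Y$ of the resample, whose mean is $\hat m$, and with $h(\theta)=(g(\theta)-g(\hat m))/\sqrt{v(\hat m)}$.
\end{itemize}
In both cases the statistic has the required form by Lemma~\ref{l:rational}, and the variance is $1$ by~\eqref{e:var}. For $K\ge1/\lambda$, the ball $B$ lies within the ball of radius $2\lambda$ about $m$. So one large $K$, independent of $n$ and of the data, serves in both cases. We obtain a number $\eta=O(n^{-1/2})$ such that
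\begin{equation}\label{e:two}
\sup_t\bigl|\Pr[T\le t]-\Phi(t)\bigr|\le\eta,
\qquad\text{and on $\Ev$,}\quad
\sup_t|G(t)-\Phi(t)|\le\eta .
\end{equation}

\paragraph{Coverage.}
We may generate the $T_k$ as $G^{-1}(U_k)$, where $U_1,\dots,U_b$ are i.i.d.\ uniform on $(0,1)$ and independent of $\Dn$. Fix $\beta\in(0,1)$. Let $U$ be the $\lceil b\beta\rceil$-th smallest of the $U_k$, which has mean $\lceil b\beta\rceil/(b+1)$. If $b=\infty$, let $U:=\beta$. In either case $U$ is independent of $T$, and
\[
\sqrt n\,z_\beta/\hat\sigma=G^{-1}(U),\qquad|\E U-\beta|\le1/(b+1).
\]
At $t=G^{-1}(U)$ we have $G(t-)\le U\le G(t)$. Since $\Phi$ is continuous, \eqref{e:two} gives $|\Phi(G^{-1}(U))-U|\le\eta$ on $\Ev$. Hence, on $\Ev$,
\[
\Phi(T)<U-\eta\ \Longrightarrow\ \hat y-\rho<z_\beta\ \Longrightarrow\ \hat y-\rho\le z_\beta\ \Longrightarrow\ \Phi(T)\le U+\eta .
\]
Condition on $U$ and use the first bound in~\eqref{e:two}. The leftmost event has probability at least $\E U-2\eta$, and the rightmost has probability at most $\E U+2\eta$. So both $\Pr[\hat y-\rho<z_\beta]$ and $\Pr[\hat y-\rho\le z_\beta]$ differ from $\beta$ by at most
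\[
2\eta+\Pr[\Ev^c]+\frac1{b+1}=O(n^{-1/2})+\frac1{b+1}.
\]
Taking $\beta=1-\alpha$ and $\beta=\alpha$ gives the two one-sided claims. The two-sided claim follows from
\[
\Pr[\rho\in C]=\Pr[\hat y-\rho\le z_{1-\alpha/2}]-\Pr[\hat y-\rho<z_{\alpha/2}].
\]
This proves Theorem~\ref{t:main}.\qed

\subsection{Proof of Theorem~\ref{t:degenerate}}\label{s:degenerate}

If $\sigma=0$, then almost surely $(1-\gamma)V^\pi(s_0)=\rho$, and $\delta=0$ whenever $(s,a)\in\X$. In other words, $\phi(x)=(u,A,f)$ satisfies $u^\top Q^\pi=\rho$ and $f=AQ^\pi$. These relations pass to averages. By Lemma~\ref{l:rational}, every dataset or resample that contains all pairs of $\X$ therefore has DM estimate $u^\top A^{-1}AQ^\pi=\rho$.

Fix a pair in $\X$. It occurs $N$ times in $\Dn$, where $N$ is binomial with success probability $p>\epsilon$. A resample misses this pair with probability
\[
\E(1-N/n)^n\le\E e^{-N}=\bigl(1-p(1-e^{-1})\bigr)^n\le e^{-n\epsilon/2}.
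\]
Let $Z$ be the fraction of resamples that miss some pair of $\X$; for $b=\infty$, let it be the corresponding probability given $\Dn$. Then $\E Z\le e^{-n\epsilon/2}/\epsilon$, so by Markov's inequality $Z<\beta$ with the stated probability. On that event $\Dn$ contains all of $\X$, so $\hat y=\rho$. Also, more than a fraction $1-\beta$ of the differences $\hat y_k-\hat y$ vanish, so $z_\beta=z_{1-\beta}=0$.\qed

\subsection{Proof of Theorem~\ref{t:sharp}}\label{s:sharp}

Here $\rho=1/2$ and $\sigma^2=1/4$, and the empirical distribution is determined by the number $N$ of rewards equal to $1$. Fix a large $n$. The set of values of $N$ for which $\rho\in C_n(\beta)$ grows with $\beta$. We can therefore order $\{0,\dots,n\}$ so that each such set is an initial segment. Cut $[0,1]$ into consecutive pieces of lengths $\Pr[N=k]$, in this order. Every coverage probability is then an endpoint of a piece.

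Let $L\ge1$. By Chebyshev's inequality, the pieces with $|k-n/2|>L\sqrt n$ have total length at most $1/(4L^2)$. There are at most $3L\sqrt n$ other pieces. So the points of $[0,1]$ within $L^{-2}n^{-1/2}$ of an endpoint form a set of measure at most $1/(4L^2)+6/L\le7/L$. A level $\beta$ with error $o(n^{-1/2})$ belongs to this set for all large $n$. By Fatou's lemma such levels have measure at most $7/L$, and $L$ is arbitrary.

It remains to treat BCa and ABC~\cite{diciccio}. Let $\hat a$ and $\hat z_0$ be their acceleration and bias constants, and put $\tau:=\hat z_0+\Phi^{-1}(p)$. In this example the BCa endpoint at level $p$ is the quantile of the bootstrap distribution at $\Phi(\hat z_0+\tau/(1-\hat a\tau))$. The ABC endpoint is $\hat y+\sqrt{\hat y(1-\hat y)/n}\;\tau/(1-\hat a\tau)^2$. Both are nondecreasing in $p$ while $|\hat a\tau|<1$.

When $N/n\in[1/4,3/4]$, both constants are $O(n^{-1/2})$. Indeed, $\hat a$ is the sample skewness divided by $6\sqrt n$, while $\hat z_0$ equals $\hat a$ for ABC and is bounded by the Berry--Esseen theorem for BCa. On these samples the intervals are therefore nested over any compact $J\subset(0,1)$ once $n$ is large. The other samples have probability $O(1/n)$, so replacing the intervals by $\R$ on them changes the coverage by $o(n^{-1/2})$. The first part of the proof now applies.\qed

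\end{document}
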